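# A strongly convergent proximal point algorithm with optimal simultaneous rates for inclusion, minimization and fixed point problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Sow proved that a general-type proximal point algorithm in a real Hilbert space converges strongly to a common solution of a monotone inclusion, a convex minimization problem, and a fixed point problem for $T_1\circ T_2$, where $T_1$ is quasi-nonexpansive and $T_2$ is firmly nonexpansive. That theorem gives no rate. We keep its assumptions on the problem, including solvability and demiclosedness, and construct an algorithm with inner loops that has the same strong limit and controls all three problems at one point.

For every $\beta\in[0,1/2]$, after $N$ evaluations the fixed point residual, the inclusion residual and the objective error can be made of orders $(N^{-\beta},N^{-1/2},N^{-2+2\beta})$, or of orders $(N^{-\beta},N^{-1+\beta},N^{-2\beta})$. If $T_1$ is nonexpansive, the orders $(N^{-1/2},N^{-1/2},N^{-2})$ are attained together. We prove matching lower bounds for deterministic methods with a fixed proximal parameter in infinite dimension. In this setting, the number of evaluations needed to reach any three small tolerances is determined up to absolute constants.

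**Keywords:** Proximal point algorithm, Monotone inclusion problem, Composite operators, Strong convergence, Acceleration, Oracle complexity

## Introduction

In what follows, $H$ is a real Hilbert space, $K\subset H$ is nonempty, closed and convex, and $P_K$ is the metric projection onto $K$. An operator $A:K\to H$ is *$\alpha$-inverse strongly monotone*, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in K.$$
A mapping $T:K\to K$ with a fixed point is *quasi-nonexpansive* if $\|Tx-p\|\le\|x-p\|$ for $x\in K$ and $p\in Fix(T)$. A mapping $T$ is *firmly nonexpansive* if it is 1-inverse strongly monotone. We call $I-T$ *demiclosed at zero* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

We study three problems together. For the first two, taken separately, the best rates are known.

### Monotone inclusions

For a maximal monotone operator $B$ with resolvent $J^B_\lambda=(I+\lambda B)^{-1}$, the solutions of $0\in Ax+Bx$ are the fixed points of the forward-backward mapping $J^B_\lambda(I-\lambda A)$ [1]. Halpern's iteration [2] reduces the residual of this mapping, and of any single nonexpansive mapping with a fixed point, at the rate $O(1/N)$ [3–5]. Park and Ryu [6] showed that this rate is optimal. Recent extensions appear in [7, 8].

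### Convex minimization

With a constant parameter, the proximal point algorithm reduces the objective error at the rate $O(1/N)$ [9]. Güler [10] obtained $O(1/N^2)$ by Nesterov's acceleration; see also [11–13]. Chen, Lan and Ouyang [14] treated variational inequalities for the sum of a gradient and a monotone operator. They bounded a gap function of the sum, with an accelerated contribution from the gradient.

### Common solutions

Consider the following assumptions.

- **(H1)** $A:K\to H$ is $\alpha$-inverse strongly monotone, $B$ is maximal monotone with $D(B)\subset K$, and $g:K\to(-\infty,+\infty]$ is proper, convex and lower semi-continuous.
- **(H2)** $T_1:K\to K$ is quasi-nonexpansive, $T_2:K\to K$ is firmly nonexpansive, and $I-T_1\circ T_2$ is demiclosed at zero.
- **(H3)** $\Gamma:=Fix(T_1)\cap Fix(T_2)\cap(A+B)^{-1}(0)\cap\operatorname{argmin}_Kg\neq\emptyset$.
- **(H4)** $f:K\to K$ is $b$-Lipschitzian, $M:K\to H$ is $\mu$-strongly monotone and $L$-Lipschitzian with $0<\mu\le L$, and $\eta,\gamma>0$.

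In the line of the viscosity and hybrid steepest descent methods [15–18], Sow obtained the following result.

**Theorem 1** ([19, Theorem 2]) *Assume (H1)–(H4), $\eta<2\mu/L^2$ and $0<\gamma b<\eta(\mu-L^2\eta/2)$. Let $\alpha_n,\theta_n\in(0,1)$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\liminf\theta_n(1-\theta_n)>0$, and let $\lambda_n$ stay in a compact subinterval of $(0,\min\{1,2\alpha\})$. For $x_0\in K$, put*
$$
\begin{cases}
u_n=\operatorname{argmin}_{u\in K}\big[g(u)+\frac1{2\lambda_n}\|u-x_n\|^2\big],\\
v_n=\theta_nu_n+(1-\theta_n)T_1T_2u_n,\\
x_{n+1}=P_K\big(\alpha_n\gamma f(x_n)+(I-\alpha_n\eta M)J^B_{\lambda_n}(v_n-\lambda_nAv_n)\big).
\end{cases}\tag{1}
$$
*Then $x_n$ converges strongly to the unique $x^*\in\Gamma$ with*
$$\langle\eta Mx^*-\gamma f(x^*),x^*-p\rangle\le0,\qquad p\in\Gamma.\tag{2}$$

Qualitative theorems of this kind are known for general sequences of strongly quasi-nonexpansive mappings [20, 21]. The closest quantitative results are more restricted. Sabach and Shtern [22] proved an $O(1/N)$ residual bound for the viscosity method with one nonexpansive mapping. Barros et al. [23] obtained rates for Halpern's method under Hölder error bounds, and Reich and Zalas [24] estimated the individual residuals of cyclic projections onto subspaces.

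Iteration (1) does not reach Güler's rate, even in the simplest case.

**Example 1** Let $K=H=\mathbb R$, $T_1=T_2=M=I$, $A=B=0$, $\eta=\gamma=1$, $f\equiv x_0=1$ and $g(x)=x^2/(2N)$. For all admissible parameters, $1\ge x_{n+1}\ge u_n\ge x_n/(1+1/N)$. Hence $g(x_n)\ge g(u_n)\ge1/(2e^2N)$ for every $n<N$.

Two questions arise.

**Q1** Under the assumptions of Theorem 1, can the minimization or the inclusion be accelerated without losing strong convergence to $x^*$?

**Q2** Which rates can hold for the three problems at the same point?

Theorem 2 answers Q1 positively. It needs no error bound, and it replaces the two restrictions on $\eta$ and $\gamma$ by $\gamma b<\eta\mu$. Theorem 3 answers Q2 for deterministic methods with a fixed proximal parameter in infinite dimension.

The answer is not symmetric. Making the inclusion residual decrease faster than $N^{-1/2}$ necessarily slows down both other problems. In contrast, if $T_1$ is nonexpansive, the minimization can be fully accelerated while the other two residuals remain of order $N^{-1/2}$. This is impossible if $T_1$ is only quasi-nonexpansive. To our knowledge, these trade-offs have not been determined before. The known ingredients of the proofs are credited where they are used.

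## Preliminaries

Assume (H1)–(H3), set $g=+\infty$ outside $K$, and fix $\lambda\in(0,2\alpha]$. We write $\operatorname{prox}_\psi x=\operatorname{argmin}_u[\psi(u)+\frac12\|u-x\|^2]$. On $H$, define
$$T=T_1T_2P_K,\qquad G=J^B_\lambda(I-\lambda A)P_K,\qquad\Pi=\operatorname{prox}_{\lambda g},$$
$$\varphi(x)=\tfrac12\|x-\Pi x\|^2+\lambda\big(g(\Pi x)-\min g\big).$$

**Definition 1** The *residuals* of $x\in H$ are
$$r_T(x)=\|x-Tx\|,\qquad r_A(x)=\|x-Gx\|,\qquad r_g(x)=\sqrt{2\varphi(x)}.$$
One *evaluation* is the computation of $Tx$, $Gx$, $\Pi x$ and $g(\Pi x)$ at one point $x$.

The *objective error* $g(\Pi x)-\min g$ is at most $r_g(x)^2/(2\lambda)$, and $\|x-\Pi x\|\le r_g(x)$.

**Lemma 1** ([25, Chapters 4, 12, 18 and 26])

1. *If $V:H\to H$ is nonexpansive, then $I-V$ is $\frac12$-inverse strongly monotone and demiclosed at zero.*
2. *$G$ is nonexpansive and $Fix(G)=(A+B)^{-1}(0)$.*
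3. *$\varphi$ is convex and nonnegative, its zero set is $\operatorname{argmin}g$, and $\nabla\varphi=I-\Pi$ is 1-Lipschitzian.*
4. *Every convex function on a Hilbert space with minimum $0$ and 1-Lipschitzian gradient is the function $\varphi$ of some proper, convex, lower semi-continuous $g$ on that space.*

**Lemma 2** *For $x\in H$ and $p\in\Gamma$,*
$$\|Tx-p\|\le\|x-p\|,\qquad\|\Pi x-p\|^2\le\|x-p\|^2-r_g(x)^2.$$
*If $w_k\rightharpoonup w$ and the three residuals of $w_k$ tend to zero, then $w\in\Gamma$.*

*Proof* The first inequality is immediate. The second follows by expanding $\|x-p\|^2$ and using the subgradient inequality $\langle x-\Pi x,\Pi x-p\rangle\ge\lambda(g(\Pi x)-g(p))$.

For the last assertion, $Tw_k\in K$ gives $w_k-P_Kw_k\to0$. Applying (H2) to $P_Kw_k$, we get $w=T_1T_2w$. As in [19, Lemma 10],
$$\|w-p\|^2\le\|T_2w-p\|^2\le\|w-p\|^2-\|w-T_2w\|^2,$$
so $w=T_2w=T_1w$. Lemma 1 gives $Gw=w$, and weak lower semi-continuity gives $\varphi(w)=0$. □

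**Lemma 3** (Saejung and Yotkaew [26]) *Let $a_n\ge0$, $\kappa_n\in(0,1)$, $\sum\kappa_n=\infty$ and $a_{n+1}\le(1-\kappa_n)a_n+\kappa_nt_n$. Suppose that $\limsup_kt_{n_k}\le0$ for every subsequence with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

The next estimate for Halpern's iteration is known [3–6]. We include the proof because we need a bound in terms of the distance between the first and last iterates.

**Lemma 4** *Let $V:H\to H$ be nonexpansive, $x\in H$ and $m\ge1$. Put*
$$w^0=x,\qquad w^k=\frac{x+kVw^{k-1}}{k+1}\quad(1\le k\le m).\tag{3}$$
*Then $w=w^m$ satisfies $m\|w-Vw\|\le2\|x-w\|$, and $\|w-p\|\le\|x-p\|$ for $p\in Fix(V)$.*

*Proof* The second assertion follows by induction. With $\xi^k=w^k-Vw^k$, we have
$$k(w^k-w^{k-1})=x-w^k-k\xi^{k-1},\qquad(k+1)(w^k-w^{k-1})=x-w^{k-1}-k\xi^{k-1}.$$
Multiply $\|\xi^k-\xi^{k-1}\|^2\le2\langle\xi^k-\xi^{k-1},w^k-w^{k-1}\rangle$ by $k(k+1)$. Use the first identity in the inner product with $\xi^k$ and the second in that with $\xi^{k-1}$. It follows that
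$$k(k+1)\|\xi^k\|^2-2(k+1)\langle\xi^k,x-w^k\rangle$$
is nonincreasing in $k$. It vanishes at $k=0$, so $m\|\xi^m\|^2\le2\langle\xi^m,x-w\rangle$. □

## Main results

We begin with a second inner loop. It inserts a relaxed fixed point step into the accelerated scheme of Auslender and Teboulle [12] and Tseng [13]. The relaxation parameters are proportional to the averaging weights of that scheme. This lets us test nonexpansiveness at the weighted mean, as in nonlinear ergodic theory [27], and bound the residual of each mapping separately.

**Lemma 5** *Let $\psi=\psi_1+\psi_2\ge0$, where $\psi_1:H\to\mathbb R$ is convex with 1-Lipschitzian gradient and $\psi_2$ is proper, convex and lower semi-continuous. Let $V_1,V_2:H\to H$ be nonexpansive, and let $p$ be a common fixed point with $\psi(p)=0$. For $x\in H$ and $m\ge1$, put $w^0=z^0=x$ and, for $1\le k\le m$,*
$$
\begin{cases}
v^k=(1-t_k)w^{k-1}+t_kz^{k-1},\\
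s^k=\operatorname{prox}_{a_k\psi_2}\big(z^{k-1}-a_k\nabla\psi_1(v^k)\big),\\
w^k=(1-t_k)w^{k-1}+t_ks^k,\\
z^k=(1-\rho_k)s^k+\frac{\rho_k}2(V_1s^k+V_2s^k),
\end{cases}\tag{4}
$$
*where $t_k=2/(k+1)$, $a_k=k/2$ and $\rho_k=k/(2m)$. Set $w=w^m$, $z=z^m$ and $\Delta=\|x-p\|^2-\|z-p\|^2$. Then $\Delta\ge0$, $\|w-p\|\le\|x-p\|$ and*
$$2m^2\psi(w)+m\|w-V_1w\|^2+m\|w-V_2w\|^2\le52\big(\Delta+\|x-w\|^2\big).\tag{5}$$

*Proof* Put $c_k=k(k+1)/4$. Then $c_k-c_{k-1}=a_k=c_kt_k$ and $c_kt_k^2\le1$. In particular, $c_mw=\sum_ka_ks^k$. Since $\rho_k$ is proportional to $a_k$,
$$\sum_k\rho_k(s^k-w)=0,\qquad\sum_k\rho_k=\frac{m+1}4.\tag{6}$$
Write $C_i=I-V_i$ and
$$\xi^k=\tfrac12\sum_{i=1}^2C_is^k,\qquad X_k=\tfrac12\sum_{i=1}^2\|C_is^k\|^2,\qquad Y_k=\tfrac12\sum_{i=1}^2\|C_is^k-C_iw\|^2.$$
Thus $z^k=s^k-\rho_k\xi^k$ and $\|\xi^k\|^2\le X_k$.

**Step 1: An estimate for every $q\in\operatorname{dom}\psi$.** The function
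$$\Lambda_k=\psi_1(v^k)+\langle\nabla\psi_1(v^k),\cdot-v^k\rangle+\psi_2$$
is a convex minorant of $\psi$. Since $w^k-v^k=t_k(s^k-z^{k-1})$, the descent inequality and convexity give
$$c_k\psi(w^k)\le c_{k-1}\psi(w^{k-1})+a_k\Lambda_k(s^k)+\tfrac12\|s^k-z^{k-1}\|^2.$$
The term containing $c_0$ is omitted when $k=1$. The point $s^k$ minimizes the 1-strongly convex function $a_k\Lambda_k+\frac12\|\cdot-z^{k-1}\|^2$. Hence
$$2c_k\psi(w^k)+\|s^k-q\|^2\le2c_{k-1}\psi(w^{k-1})+2a_k\psi(q)+\|z^{k-1}-q\|^2.\tag{7}$$
Moreover,
$$\|z^k-q\|^2=\|s^k-q\|^2-2\rho_k\langle\xi^k,s^k-q\rangle+\rho_k^2\|\xi^k\|^2.\tag{8}$$

**Step 2: The choice $q=p$.** Lemma 1 gives $2\langle\xi^k,s^k-p\rangle\ge X_k$. As $\rho_k\le1/2$, (8) yields
$$\|z^k-p\|^2\le\|s^k-p\|^2-\tfrac12\rho_kX_k.$$
Combining this with (7), we obtain by induction $2c_k\psi(w^k)+\|s^k-p\|^2\le\|x-p\|^2$. Since $w$ is a convex combination of the $s^k$, it follows that $\|w-p\|\le\|x-p\|$. Summing the same inequalities gives
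$$2c_m\psi(w)+\tfrac12\sum_k\rho_kX_k\le\Delta.\tag{9}$$

**Step 3: The choice $q=w$.** When (7) and (8) are summed with $q=w$, the function values cancel. Therefore
$$2\sum_k\rho_k\langle\xi^k,s^k-w\rangle\le\|x-w\|^2+\sum_k\rho_k^2X_k\le\|x-w\|^2+\Delta.$$
By (6) and Lemma 1, the left side equals
$$\sum_k\rho_k\sum_{i=1}^2\langle C_is^k-C_iw,s^k-w\rangle\ \ge\ \sum_k\rho_kY_k.$$
Now multiply $\frac12\sum_i\|C_iw\|^2\le2X_k+2Y_k$ by $\rho_k$ and sum. Using (9), we get
$$\frac{m+1}8\sum_{i=1}^2\|C_iw\|^2\le2\|x-w\|^2+6\Delta.$$
Inequality (9) also gives $2m^2\psi(w)\le4\Delta$. These two bounds imply (5). □

We can now state the algorithm. Given $x_0\in K$ and positive integers $m_n$, put
$$
\begin{cases}
(w_n,z_n)=\text{the result of an inner loop of length }m_n\text{ started at }x_n,\\
y_n=P_K\big(\tfrac15(x_n+z_n+w_n+Tw_n+Gw_n)\big),\\
x_{n+1}=P_K\big(\alpha_n\gamma f(x_n)+(I-\alpha_n\eta M)y_n\big).
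\end{cases}\tag{10}
$$
The inner loop is one of the four variants below. In loop (4) we take $\psi_1=\varphi$ and $\psi_2=0$, so that $s^k=z^{k-1}-a_k(v^k-\Pi v^k)$. After loop (3) we set $z=\Pi w$. **Variants (c) and (d) are used only when $T_1$ is nonexpansive.**

| Variant | Inner loop | Weights $(\omega_T,\omega_A,\omega_g)$ | Exponents $(e_T,e_A,e_g)$ |
|---|---|---|---|
| (a) | (4), $V_1=V_2=G$ | $(1,m,m^2)$ | $(\beta,\frac12,1-\beta)$ |
| (b) | (3), $V=G$ | $(1,m^2,1)$ | $(\beta,1-\beta,\beta)$ |
| (c) | (4), $V_1=G$, $V_2=T$ | $(m,m,m^2)$ | $(\frac12,\frac12,1-\beta)$ |
| (d) | (3), $V=T$ | $(m^2,1,1)$ | $(1-\beta,\beta,\beta)$ |

With the weights for $m=m_n$, define
$$W_n=\omega_Tr_T(w_n)^2+\omega_Ar_A(w_n)^2+\omega_gr_g(w_n)^2.$$
We also write $F=\eta M-\gamma f$, $\sigma=\eta\mu-\gamma b$ and $\bar\alpha=\sigma/(\eta L)^2$.

To obtain rates, fix $\beta\in[0,1/2]$ and divide the indices $n$ into consecutive blocks $I_0,I_1,\dots$, with
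$$|I_j|=\lceil2^{2\beta j}\rceil,\qquad m_n=\lceil2^{(1-2\beta)j}\rceil,\qquad\alpha_n=\frac{\bar\alpha}{(j+1)|I_j|}\qquad(n\in I_j).\tag{11}$$
For $N\ge24$, let $j=\lfloor\log_2(N/24)\rfloor$, and let $\hat w_N$ be the first $w_n$, $n\in I_j$, with the least value of $W_n$ in that block. The weights are constant on $I_j$, so this selection does not require knowledge of $\min g$.

**Theorem 2** *Assume (H1)–(H4), $\gamma b<\eta\mu$ and $0<\lambda\le2\alpha$. Let $x^*$ solve (2). Consider (10) in variant (a) or (b), or in any of the four variants if $T_1$ is nonexpansive.*

*(i) If $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $x_n\to x^*$ and $w_n\to x^*$ strongly, for every choice of the lengths $m_n$.*

*(ii) With the parameters (11), the point $\hat w_N$ is computed with at most $N$ evaluations, $\hat w_N\to x^*$, and*
$$r_i(\hat w_N)\le3000\,R_0\,N^{-e_i},\qquad i\in\{T,A,g\},\tag{12}$$
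*where $R_0=\max\{\|x_0-x^*\|,\,2\|Fx^*\|/\sigma\}$ and the exponents are those in the table. For each fixed problem, $r_i(\hat w_N)=o(N^{-e_i})$.*

*Proof* The set $\Gamma$ is closed and convex, and $F$ is Lipschitzian and $\sigma$-strongly monotone. Hence (2) has exactly one solution. Put
$$b_n=\|x_n-x^*\|,\qquad d_n=b_n^2-\|y_n-x^*\|^2,\qquad\Delta_n=b_n^2-\|z_n-x^*\|^2.$$

**Step 1: The decrease $d_n$ controls the residuals.** By Lemmas 1, 2, 4 and 5, the five points $x_n,z_n,w_n,Tw_n,Gw_n$ lie within distance $b_n$ of $x^*$. Let $D_n$ be the sum of the ten squared distances between them. The squared distance from their mean to $x^*$ equals the mean of their squared distances to $x^*$, minus $D_n/25$. Thus
$$d_n\ge\frac{\Delta_n}5+\frac{D_n}{25}\ge0.$$
We also have
$$\|x_n-w_n\|^2+r_T(w_n)^2+r_A(w_n)^2\le D_n,$$
and $\|x_n-y_n\|^2\le D_n$ because $x_n\in K$.

In variants (a) and (c), Lemma 5 gives $W_n\le52(\Delta_n+D_n)$. In variants (b) and (d), the term with weight $m_n^2$ is at most $4\|x_n-w_n\|^2$ by Lemma 4, and $r_g(w_n)^2\le\Delta_n$ by Lemma 2. The same bound on $W_n$ follows. Consequently,
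$$W_n\le1300\,d_n,\qquad\|x_n-w_n\|^2\le25\,d_n,\qquad\|x_n-y_n\|^2\le25\,d_n.\tag{13}$$

**Step 2: The outer step.** We may assume $\alpha_n\le\bar\alpha$. This holds in (ii), and it holds in (i) after finitely many indices are discarded. Put $\tau=\eta\mu-\sigma/2=\gamma b+\sigma/2$, and note that $\tau\bar\alpha\le1$. The mapping $I-\alpha_n\eta M$ has Lipschitz constant at most
$$(1-2\alpha_n\eta\mu+\alpha_n^2\eta^2L^2)^{1/2}\le1-\alpha_n\eta\mu+\tfrac12\alpha_n^2\eta^2L^2\le1-\alpha_n\tau.$$
Therefore $x_{n+1}=P_K(x^*+\zeta_n-\alpha_nFx^*)$, where
$$\|\zeta_n\|\le\alpha_n\gamma b\,b_n+(1-\alpha_n\tau)\|y_n-x^*\|\le(1-\alpha_n\sigma/2)\,b_n.\tag{14}$$
Since $b_{n+1}\le\|\zeta_n\|+\alpha_n\|Fx^*\|$, induction gives $b_n\le R_0$. The first inequality in (14) then gives $b_{n+1}\le\|y_n-x^*\|+\alpha_n\tau R_0$. Using $s^2-t^2\le2s(s-t)$, we obtain
$$d_n\le b_n^2-b_{n+1}^2+2\alpha_n\tau R_0b_{n+1}.\tag{15}$$
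Finally, the projection inequality $b_{n+1}^2\le\langle\zeta_n-\alpha_nFx^*,x_{n+1}-x^*\rangle$ and (14) yield
$$b_{n+1}^2\le(1-\alpha_n\sigma/2)\,b_n^2+2\alpha_n\langle Fx^*,x^*-x_{n+1}\rangle.\tag{16}$$

**Step 3: Strong convergence.** We use the subsequence argument of [18, 26]. Suppose that $\liminf_k(b_{n_k+1}^2-b_{n_k}^2)\ge0$. Then $d_{n_k}\to0$ by (15). By (13), the three residuals of $w_{n_k}$ tend to zero, and $y_{n_k}-w_{n_k}\to0$. Also,
$$\|x_{n+1}-y_n\|\le\alpha_n\|\gamma f(x_n)-\eta My_n\|\to0.$$
Lemma 2 shows that every weak cluster point of $\{x_{n_k+1}\}$ belongs to $\Gamma$. By (2),
$$\limsup_k\langle Fx^*,x^*-x_{n_k+1}\rangle\le0.$$
Lemma 3 and (16) now give $b_n\to0$. As $\|w_n-x^*\|\le b_n$, assertion (i) follows.

**Step 4: The rates.** The parameters (11) satisfy the conditions in (i), so $\hat w_N\to x^*$. Let $\delta_j=\sup\{b_n:n\ge\min I_j\}$. Then $\delta_j\le R_0$ and $\delta_j\to0$. Summing (15) over $I_j$ gives
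$$\sum_{n\in I_j}d_n\le\delta_j^2+2R_0\delta_j\le3R_0\delta_j.$$
By (13),
$$\min_{n\in I_j}W_n\le3900\,R_0\delta_j\,2^{-2\beta j}.$$
If $r_i$ has weight $m^l$, where $l\in\{0,1,2\}$, then $e_i=\beta+l(\frac12-\beta)\le1$. Since $2^j>N/48$,
$$r_i(\hat w_N)\le\sqrt{3900R_0\delta_j}\;2^{-e_ij}\le3000\sqrt{R_0\delta_j}\;N^{-e_i}.$$
This proves (12) and the little-$o$ assertion.

Iteration $n$ uses at most $2m_n+1\le3m_n$ evaluations. Block $I_j$ therefore uses at most $12\cdot2^j$, and the blocks $I_0,\dots,I_j$ together use fewer than $24\cdot2^j\le N$. □

In particular, if $T_1$ is nonexpansive, variant (c) with $\beta=0$ gives
$$\hat w_N\to x^*,\qquad g(\Pi\hat w_N)-\min g=o(N^{-2}),\qquad r_T(\hat w_N)+r_A(\hat w_N)=o(N^{-1/2}).$$

We turn to optimality. For the rest of this section, $H$ is infinite-dimensional and $\lambda=\alpha$ is fixed. Let $\mathcal P_1$ be the class of problems satisfying (H1)–(H3), with a starting point $x_0\in K$ such that $\operatorname{dist}(x_0,\Gamma)\le1$. Let $\mathcal P_2$ be the subclass in which $T_1$ is nonexpansive.

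A *deterministic method* knows $K$ and $x_0$. It chooses each evaluation point, and finally its output, as an arbitrary function of the earlier answers. For $\varepsilon=(\varepsilon_T,\varepsilon_A,\varepsilon_g)$, let $\mathcal N_l(\varepsilon)$ be the least $N$ such that some method with at most $N$ evaluations returns, for every problem in $\mathcal P_l$, a point with $r_i\le\varepsilon_i$ for all three $i$.

The next lemma is the resisting oracle argument of Nemirovski and Yudin [28]; see also [6, 29]. We write $E_k=\{x\in\mathbb R^d:x_i=0\text{ for }i>k\}$.

**Lemma 6** *Consider a problem satisfying (H1)–(H3) on $K=\mathbb R^d$, with $T_2=I$, $B=0$, $T_1$ continuous and a solution of norm at most $1$. Suppose that $T$, $G$ and $\Pi$ map $E_k$ into $E_{k+1}$ for $k_0\le k<d$.*

*For every deterministic method using at most $N<d-k_0$ evaluations, there is a problem in $\mathcal P_1$ on which its output has the same residuals as some $x\in\mathbb R^d$ with $x_d=0$. If $T_1$ is nonexpansive, this problem lies in $\mathcal P_2$.*

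*Proof* For a linear isometry $U:\mathbb R^d\to H$ with columns $u_1,\dots,u_d$, take $K=H$, $x_0=0$, $T_2=I$, $B=0$ and
$$T_1^U=I+U(T_1-I)U^*,\qquad A^U=UAU^*,\qquad g^U=g\circ U^*.$$
This is the product of the given problem and a trivial one, so the properties of the operators are preserved. Demiclosedness holds because $U^*$ has finite rank and $T_1$ is continuous. Each of the new mappings $T$, $G$, $\Pi$ has the form $I+U(Z-I)U^*$, where $Z$ is the old one. The residuals at $q\in H$ are those at $U^*q$.

We may assume that exactly $N$ evaluations are made. Choose $u_1,\dots,u_{k_0}$ orthonormal. When the method selects its $j$th point $q_j$, choose a unit vector $u_{k_0+j}$ orthogonal to $q_1,\dots,q_j$ and to the earlier columns. All later columns will also be orthogonal to $q_j$. Hence $U^*q_j\in E_{k_0+j-1}$, and the answer at $q_j$ is determined by the columns already chosen.

Finally, choose the remaining orthonormal columns orthogonal to all the $q_j$ and to the output. They include $u_d$, which proves the claim. □

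Below, $\operatorname{med}$ denotes the middle one of three numbers.

**Theorem 3** *Let $H$ be infinite-dimensional and $\lambda=\alpha$.*

*(i) For $0<\varepsilon_T,\varepsilon_A,\varepsilon_g\le1/100$, put*
$$Q_1(\varepsilon)=\frac1{\varepsilon_T\min\{\varepsilon_T,\varepsilon_A,\varepsilon_g\}}+\frac1{\varepsilon_A\max\{\varepsilon_A,\varepsilon_g\}},$$
$$Q_2(\varepsilon)=\frac1{\varepsilon_g}+\frac1{\min\{\varepsilon_T,\varepsilon_A\}\operatorname{med}\{\varepsilon_T,\varepsilon_A,\varepsilon_g\}}.$$
*Then*
$$\frac{Q_l(\varepsilon)}{512}\le\mathcal N_l(\varepsilon)\le4\cdot10^7\,Q_l(\varepsilon),\qquad l=1,2.$$

*(ii) Let $e_T,e_A,e_g>0$. Deterministic methods with $N$ evaluations can achieve the three bounds $r_i=O(N^{-e_i})$ simultaneously and uniformly on $\mathcal P_1$ if and only if*
$$e_T+\max\{e_T,e_A,e_g\}\le1,\qquad e_A+\min\{e_A,e_g\}\le1.\tag{17}$$
*They can do so on $\mathcal P_2$ if and only if*
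$$e_g\le1,\qquad\max\{e_T,e_A\}+\operatorname{med}\{e_T,e_A,e_g\}\le1.\tag{18}$$

*All the upper bounds are attained by the strongly convergent algorithm (10)–(11), with a suitable variant and a suitable $\beta$.*

*Proof* **Step 1: Upper bounds.** Take $M=I$, $f\equiv x_0$, $b=0$ and $\eta=\gamma=\mu=L=1$. Then $x^*=P_\Gamma x_0$ and $R_0\le2$, so the constant in (12) is at most $6000$.

Every positive triple satisfying (17) is dominated by a triple in the table:

- If $e_A\le1/2$, use (a) with $\beta=e_T$.
- If $e_A>1/2$, then $e_T,e_g\le1-e_A$. Use (b) with $\beta=1-e_A$.

For a positive triple satisfying (18), put $e=\max\{e_T,e_A\}$.

- If $e\le1/2$, use (c) with $\beta=0$.
- If $e>1/2$, the median is at most $1-e<e$, so both other exponents are at most $1-e$. Use (b) or (d) with $\beta=1-e$.

This proves sufficiency in (ii). For (i), take $N=\lceil6000^2Q_l(\varepsilon)\rceil$ and define $e_i$ by $N^{e_i}=6000/\varepsilon_i$. These exponents satisfy (17) if $l=1$ and (18) if $l=2$. Thus (12) gives $r_i(\hat w_N)\le\varepsilon_i$.

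In the next three steps we apply Lemma 6. Data that are not specified are trivial: $T_1=I$, $A=0$ or $g=0$.

**Step 2: A cyclic shift and a hyperplane.** Let $0<\delta\le\delta'\le1/100$, and put
$$m=\lceil\delta'/\delta\rceil,\qquad d=\lfloor1/(40\delta\delta')\rfloor,\qquad h=d^{-1/2}.$$
Then
$$d-m\ge\frac{1/40-3\delta'^2}{\delta\delta'}\ge\frac1{50\delta\delta'}.$$
On $\mathbb R^d$, let $Sx=(x_d,x_1,\dots,x_{d-1})$, and let $P$ be the projection onto the hyperplane $x_1+\dots+x_m=mh$. Both mappings fix the unit vector $(h,\dots,h)$ and send $E_k$ into $E_{k+1}$ for $m\le k<d$.

Suppose that $x_d=0$. If $x_1+\dots+x_m\le mh/2$, then
$$\|x-Px\|\ge\tfrac12\sqrt{m/d}>2\delta'.$$
Otherwise $x_k>h/2$ for some $k\le m$. The first $k$ coordinates of $x-Sx$ add up to $x_k$. Since $md\le1/(20\delta^2)$, the Cauchy–Schwarz inequality gives
$$\|x-Sx\|\ge\frac1{2\sqrt{md}}>2\delta.$$

Either mapping $V\in\{S,P\}$ can be used as $T_1$, giving $r_T=\|x-Vx\|$. It can also be used through $A=(I-V)/(2\alpha)$, giving $G=(I+V)/2$ and $r_A=\frac12\|x-Vx\|$. In addition, $P=\Pi$ when $g$ is the indicator function of the hyperplane, and then $r_g=\|x-Px\|$.

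Assign $S$ to an index $i\in\{T,A\}$ and $P$ to any index $i'\ne i$. Take $\delta=\varepsilon_i$ and $\delta'=\max\{\varepsilon_i,\varepsilon_{i'}\}$. Lemma 6 with $k_0=m$ yields
$$\mathcal N_1(\varepsilon)\ge\mathcal N_2(\varepsilon)\ge\frac1{50\,\varepsilon_i\max\{\varepsilon_i,\varepsilon_{i'}\}}.\tag{19}$$

**Step 3: Minimization alone.** We use a quadratic of Nesterov's type [11]. Let $d=\lfloor1/(4\varepsilon_g)\rfloor$, $h=d^{-1/2}$ and
$$\varphi(x)=\tfrac18\Big[(x_1-h)^2+\sum_{k=2}^d(x_k-x_{k-1})^2\Big].$$
This function vanishes at $(h,\dots,h)$ and has a 1-Lipschitzian gradient, so Lemma 1 provides a corresponding $g$. The mapping $\Pi=I-\nabla\varphi$ sends $E_k$ into $E_{k+1}$ for $0\le k<d$. If $x_d=0$, the Cauchy–Schwarz inequality gives $r_g(x)\ge1/(2d)>\varepsilon_g$. Hence
$$\mathcal N_2(\varepsilon)\ge d\ge\frac1{5\varepsilon_g}.$$
In (19), choose $i\in\{T,A\}$ with the smaller tolerance, and choose $i'$ with the smaller of the two remaining tolerances. Then $\max\{\varepsilon_i,\varepsilon_{i'}\}$ is the median. It follows that $\mathcal N_2(\varepsilon)\ge Q_2(\varepsilon)/100$.

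**Step 4: Quasi-nonexpansive mappings.** For a unit vector $p\in\mathbb R^d$ with positive coordinates, define
$$(T_1x)_k=x_k+\chi_k(x)(p_k-x_k),\qquad\chi_1=1,\qquad\chi_k(x)=\min\Big\{1,\frac{2|x_{k-1}|}{p_{k-1}}\Big\}\quad(k\ge2).$$
This mapping is continuous and sends $E_k$ into $E_{k+1}$ for $0\le k<d$. Induction on the coordinates shows that $Fix(T_1)=\{p\}$. Each coordinate moves toward that of $p$, so $T_1$ is quasi-nonexpansive.

First take $d=\lfloor1/(4\varepsilon_T^2)\rfloor$ and $p=(h,\dots,h)$ with $h=d^{-1/2}$. If $x_d=0$, let $k$ be the first index with $x_k<h/2$. Then $\chi_k(x)=1$, so $r_T(x)>h/2\ge\varepsilon_T$. Thus
$$\mathcal N_1(\varepsilon)\ge d\ge\frac1{5\varepsilon_T^2}.\tag{20}$$

Next suppose that $\varepsilon_g\le\varepsilon_T$. Put
$$\nu=\lfloor1/(128\varepsilon_T^2)\rfloor,\qquad m=\lfloor\varepsilon_T/\varepsilon_g\rfloor,\qquad h=(2\nu)^{-1/2}\ge8\varepsilon_T.$$
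Use $d=\nu(m+1)$ coordinates $x_{j,k}$, with $1\le j\le\nu$ and $0\le k\le m$, in lexicographic order. Let $p_{j,0}=h$ and $p_{j,k}=h/\sqrt m$ for $k\ge1$, so that $\|p\|=1$. Take $T_1$ as above and
$$\varphi(x)=\tfrac18\sum_{j=1}^\nu\Big[\Big(x_{j,1}-\frac{x_{j,0}}{\sqrt m}\Big)^2+\sum_{k=2}^m(x_{j,k}-x_{j,k-1})^2\Big].$$
We have $\varphi(p)=0$, and $\nabla\varphi$ is a tridiagonal linear mapping of norm at most $1$. Hence Lemmas 1 and 6 apply, with $k_0=0$.

If $x_{\nu,m}=0$, let $j$ be the first index with $x_{j,m}<h/(2\sqrt m)$. The coefficient $\chi$ of the coordinate $(j,0)$ then equals $1$. There are two cases.

*Case 1.* If $x_{j,0}\le3h/4$, then $r_T(x)\ge h/4>\varepsilon_T$.

*Case 2.* If $x_{j,0}>3h/4$, the sum of the $m$ differences in the $j$th bracket exceeds $h/(4\sqrt m)$ in absolute value. Hence $r_g(x)>h/(8m)\ge\varepsilon_g$.

Therefore
$$\mathcal N_1(\varepsilon)\ge\nu(m+1)\ge\frac1{256\,\varepsilon_T\varepsilon_g}.\tag{21}$$

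**Step 5: Conclusion.** The first term of $Q_1$ is at most $256\,\mathcal N_1$. This follows from (20), from (19) with $(i,i')=(A,T)$, or from (21), according as the smallest tolerance is $\varepsilon_T$, $\varepsilon_A$ or $\varepsilon_g$. The second term is at most $50\,\mathcal N_1$, by (19) with $(i,i')=(A,g)$. This completes (i).

Finally, suppose that the bounds $r_i\le CN^{-e_i}$ hold uniformly on $\mathcal P_l$. For large $N$, part (i) applies to $\varepsilon_i=CN^{-e_i}$ and gives $Q_l(\varepsilon)\le512N$. Letting $N\to\infty$ yields (17) or (18). □

## Application to some nonlinear problems

The inclusion built from the cyclic shift in Step 2 is not a minimization problem. When the inclusion does come from a composite objective, Lemma 5 accelerates both objectives together. This gives a quantitative counterpart of [19, Theorem 5].

**Problem 1** Let $K=H$. Let $\Phi:H\to\mathbb R$ be convex with $\frac1\alpha$-Lipschitzian gradient, and let $\Psi$ and $g$ be proper, convex and lower semi-continuous. Find a common fixed point of $T_1$ and $T_2$ that minimizes both $g$ and $\Theta:=\Phi+\Psi$.

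Put $A=\nabla\Phi$ and $B=\partial\Psi$. The operator $A$ is $\alpha$-inverse strongly monotone by the Baillon–Haddad theorem, $B$ is maximal monotone, and $(A+B)^{-1}(0)=\operatorname{argmin}\Theta$; see [25]. For $0<\lambda\le\alpha$, set
$$\psi_1=\tfrac12(\varphi+\lambda\Phi),\qquad\psi_2=\tfrac\lambda2(\Psi-\min\Theta),\qquad\psi=\psi_1+\psi_2.\tag{22}$$

**Theorem 4** *For Problem 1, assume (H2)–(H4), $\gamma b<\eta\mu$ and $0<\lambda\le\alpha$. Run (10)–(11) in variant (a), using (22) in the inner loop and replacing $r_g^2$ by $2\psi$ in $W_n$. Then $\hat w_N$ converges strongly to the solution of (2), and*
$$\big(\Theta(\hat w_N)-\min\Theta\big)+\big(g(\Pi\hat w_N)-\min g\big)=o(N^{-2+2\beta}),\qquad r_T(\hat w_N)=o(N^{-\beta}).$$
*If $T_1$ is nonexpansive, variant (c) with the same changes and $\beta=0$ has the same limit. It makes both objective errors $o(N^{-2})$, with $r_T(\hat w_N)=o(N^{-1/2})$.*

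*Proof* The gradient of $\psi_1$ has Lipschitz constant at most $(1+\lambda/\alpha)\le1$. Moreover,
$$2\psi=\tfrac12r_g^2+\lambda(\Theta-\min\Theta),$$
so $\psi$ is nonnegative and vanishes on $\Gamma$. Lemma 5 therefore gives (13) for the modified $W_n$. Since $r_g^2\le4\psi$, all three residuals still tend to zero along any subsequence on which $W_n$ does. Steps 2–4 of the proof of Theorem 2 now apply, with $\sqrt{2\psi}$ in place of $r_g$. □

The constants $\min g$ and $\min\Theta$ affect neither the iterates nor the selection of $\hat w_N$. In addition to the counted evaluations, inner step $k$ uses one gradient of $\Phi$ and one proximal step of $\Psi$ with parameter $k\lambda/4$. Each outer step uses one value of $\Theta$.

**Remark 1** The rates concern residuals and objective values. No rate is claimed for $\|\hat w_N-x^*\|$, and the numerical constants have not been optimized. The lower bounds are worst-case statements for each $N$, so they are compatible with the little-$o$ estimates for a fixed problem. They do not cover randomized methods or methods that vary the proximal parameter.
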